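# CONVENTIONS THAT NEVER SETTLE

Claude

*Autonomous unpublished manuscript*

In adaptive play, agents respond to a sample of $k$ of the last $m$ plays and occasionally err. Young (1993) asked whether the stochastically stable conventions of a weakly acyclic game are independent of $k$ and $m$ once $k$ and $m/k$ are large. We show that this fails on an open set of two-person coordination games with many strategies. Given any finite pattern of two conventions, there is an open set of such games in which, for large $m/k$, the unique stable convention follows the pattern at consecutive sample sizes, and does so infinitely often. The winner's margin in stochastic potential can exceed any prescribed constant. This is the most that can happen: in every two-person coordination game with $m/k$ large, memory is irrelevant and the margins between recurrent winners are bounded.

KEYWORDS: Stochastic stability, generic stability, adaptive play, coordination game.

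> For want of a nail the shoe was lost.
> Proverb

## 1. INTRODUCTION

A THEORY OF EQUILIBRIUM SELECTION is most useful when its predictions do not turn on details that nobody can observe. One such detail is the exact number of precedents that a person consults before acting. We might know that this number is large, but hardly whether it is a thousand or a thousand and one.

Young (1993) showed that in $2\times2$ coordination games the detail does not matter: large samples from a much longer memory select the risk dominant convention. He called an equilibrium *generically stable* if it is selected for all large samples and long enough memories. The first question in his concluding section is whether the selection settles down in this way in all weakly acyclic games.

Resistances are integers, so rounding might be expected to cause trouble when payoffs satisfy some exact equality. The substantive question is whether a small change in payoffs removes the trouble. We shall show that it need not. There is an open set of two-person coordination games, none of which has a generically stable equilibrium. The set is open in the space of all bimatrix games of the given size, so every payoff may be perturbed independently.

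The closest earlier results are those of Maruta and Okada (2006, 2009) on adaptive play in many-person games with two strategies. They find games with several stochastically stable equilibria, including sets that are open within a special class of games with four or more players. Our games have two players, the perturbations are unrestricted, and a unique selection is reversed infinitely often. Other sensitivity results, for models like that of Kandori, Mailath, and Rob (1993), vary the mistake rates (Bergin and Lipman (1996)) or add dominated strategies (Kim and Wong (2010)). Here the game and the mistakes are held fixed.

## 2. OUTLINE OF THE CONSTRUCTION

Two conventions lie at the ends of a line of intermediate ones. The *depth* of an end is the sum of the resistances leading to the middle, less those leading back, much as in Ellison's (2000) account of step-by-step evolution. The deeper end is selected.

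We shall make each depth equal to $k/200$, up to a bounded error, however the payoffs are perturbed. Two devices achieve this. A *pool* contributes costs $p_tk$, where the $p_t$ vary with the payoffs but always sum to one. A *rebate* produces two resistances that vary with the payoffs but always differ by $k/N$, up to a bounded error. Combining one pool with $199N/200$ rebates leaves $k/200$. The tie between the ends is then broken by *clocks*, which add one mistake to a depth at certain sample sizes and none at the neighboring ones.

Section 3 states the results. Sections 4 and 5 build the game, and Sections 6 and 7 analyze it. The rebate is constructed in the Appendix.

## 3. ADAPTIVE PLAY WITH LONG MEMORY

Row and Column have the same finite strategy set $S$. Their payoffs from playing $x$ against $s$ are $u(x,s)$ and $v(x,s)$. The game is a *coordination game* if each $s$ is the unique best reply to $s$ for both players.

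In every period each player samples $k$ of the last $m$ plays. Every best reply to every sample has positive probability, and any other choice is a *mistake*. We identify $s$ with the convention in which $(s,s)$ has been played $m$ times running. The *resistance* $r(s,y)$ is the least number of mistakes on a path from $s$ to $y$. The *stochastic potential* $\gamma(s)$ is the least total resistance of a spanning tree on $S$ directed toward $s$. When $m\ge3k$, the stochastically stable states are the conventions that minimize $\gamma$ (Young (1993, Corollary to Theorem 2)).

We describe a sample by the frequency vector $\sigma$ of the opponent's actions, and write $\sigma(X)$ for the frequency of a set $X$.

STOCK: A *stock* $z=(z^R,z^C)$ lists a number of mistakes for each player and strategy. Its total is $|z|$.

CLOSURE: Given a set $F$ of *enabled* strategies, *Row enables* $x$ if $x$ is her best reply to a sample with $k\sigma(e)\le z^C(e)$ for all $e\notin F$. Column does likewise, using $z^R$. The *closure* $\mathrm{cl}(s,z)$ is the set obtained from $F=\{s\}$ by enabling strategies one at a time for as long as possible.

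Closure under best replies is familiar from Hurkens (1995). The stock records that one mistake can serve in many samples. Writing $\vee$ for the componentwise maximum, we have

$$(1)\qquad s'\in \mathrm{cl}(s,z)\ \Longrightarrow\ \mathrm{cl}(s',z')\subseteq \mathrm{cl}(s,z\vee z').$$

From now on we assume that $m\ge(2|S|+1)k$.

LEMMA 1: *In a coordination game, $r(s,y)=\min\{|z|:y\in\mathrm{cl}(s,z)\}$.*

PROOF: The minimum is at most $k$. Let $z$ count the mistakes on a path from $s$ to $y$. By induction on time, every action that is not a mistake lies in $\mathrm{cl}(s,z)$. So either $y\in\mathrm{cl}(s,z)$ or $|z|\ge m$.

Conversely, take a minimizing $z$ and make its mistakes in the first $k$ periods. For each newly enabled $x$ in turn, let the player who enables it choose $x$ for $k$ periods, and then let the other do so. A player not otherwise occupied chooses $s$. Finally let both choose $y$ for $k$ periods. All this takes at most $2|S|k$ periods, so every sample needed is still in memory, including $k$ original plays of $s$. Thereafter $y$ can be repeated without mistakes. ∎

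THEOREM 1: *In a two-person coordination game with $m\ge(2|S|+1)k$, the potential does not depend on $m$, and there are numbers $\Gamma(s)$ such that $\gamma(s)=k\Gamma(s)+O(1)$. Hence, if two conventions are each stochastically stable for infinitely many $k$, the difference of their potentials is bounded.*

PROOF: The first assertion follows from Lemma 1. Let $r_\infty(s,y)$ be the infimum in that lemma when $k=1$ and stocks and samples may be fractional. Clearly $r\ge kr_\infty$.

Suppose $x$ is a best reply to a fractional $\sigma$. Take $\lfloor(k-C)\sigma(e)\rfloor$ copies of each $e$, and fill the remaining places, between $C$ and $C+|S|$ in number, with $x$. Since $x$ is a strict best reply to itself, it is a best reply to this sample if the constant $C$ is large enough. Thus $r\le kr_\infty+O(1)$, and the result follows by summing over trees. ∎

In particular, Young's question has an affirmative answer when $\Gamma$ has a unique minimizer. Our main result shows that this case is not generic.

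THEOREM 2: *Let $\omega_1\cdots\omega_T$ be a word in the letters $A,B$, and let $R$ be a positive integer. There are a finite set $S$ containing strategies $A$ and $B$, and a nonempty open set of coordination games on $S$, each of which has the following property. For an infinite set of integers $K$ with bounded gaps, for $i=1,\dots,T$, and for $k=K+i$ and every $m\ge(2|S|+1)k$,*

$$\gamma(\omega_i)\le\gamma(s)-R\qquad\text{for all }s\ne\omega_i .$$

*If both letters occur in the word, none of these games has a generically stable equilibrium.*

## 4. THE DEVICES

The strategies will be partitioned into *districts*. Within a district, Row compares strategies by linear *scores* $\ell_x(\sigma)$. We say that $x$ *wins* at $\sigma$ if its score is maximal in its district.

An *ordinary* district contains a *home* $h$, whose score is zero, and a *filler* $f$. Every member $x\ne h$ has a *scope*, which is $\{x\}$ unless stated otherwise. Against strategies outside its scope it scores $-M^2$, with one exception noted in the Appendix. Unless otherwise specified, its score against itself exceeds the best of the other scores against $x$ by $\eta$. Here $\eta>0$ is small and $M$ is large.

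A statement holds *robustly* if it holds for all sufficiently small perturbations of the scores and all sufficiently large $k$. A tilde marks the perturbed value of a parameter, which tends to the original value with the perturbation. Put $\delta=1/100$ and $\phi=1/2000$.

KEYS: A *key* $x$ with *coin* $c$ has scope $\{h,c,x\}$. On mixtures of $h$ and $c$ it scores $\alpha(2\sigma(c)-2\phi-\alpha)$, where different keys have different $\alpha\in(0,\phi/2)$. It wins strictly at the mixture with $\sigma(c)=\phi+\alpha$. Comparison with $h$ shows that, robustly, if it wins and $\sigma(x)\le\delta$, then $\sigma(c)\ge0.9\phi$.

TESTS: A *test* $x$ with coin $c$ and threshold $\theta$ has scope $\{f,c,x\}$, and scores $\sigma(c)-\theta$ on mixtures of $f$ and $c$. Robustly, it wins at the mixture with $k\sigma(c)=\lceil k\tilde\theta\rceil$. Comparison with $h$ shows that if it wins then

$$(2)\qquad \sigma(c)+\sigma(x)\ge\tilde\theta,$$

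and also $\sigma(c)\ge0.9\theta$ provided that $\sigma(x)\le\delta$.

REBATES: A *rebate* consists of some coins, two strategies $d_+,d_-$, a *rival*, and *targets* $y_j$, two of which are called $y_+$ and $y_-$. The scopes of the rival and the targets consist of $f$ and members of the rebate.

LEMMA 2: *Let $J=7/10^4$. For all large $N$ there is a rebate for which the following hold robustly.*

(i) *Suppose each $y_j$ wins at $\sigma^j$, and let $\Xi=\sum_{\text{coins }s}\max_j\sigma^j(s)+\sum_j\sigma^j(y_j)$. Then*

$$\Xi\ge\tilde J\qquad\text{and}\qquad \Xi+\sigma^+(d_+)+\sigma^-(d_-)\ge\tilde J+1/N .$$

(ii) *There are samples $\sigma^j$ at which the targets win and both bounds are attained within $C/k$, where $C$ depends only on $N$. They contain only coins and $f,d_+,d_-$, and $\sigma^\pm$ does not contain $d_\mp$.*

The proof is in the Appendix. The essential point is that $1/N$ carries no tilde.

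POOLS: A *pool* is a district $W=\{w_t\}$ without a home, with scores

$$\ell_{w_t}(\sigma)=\sigma(w_t)/p_t-4\sigma(E_t).$$

Here $1/N\le p_t\le1/200$ and $\sum p_t=1$. The sets $E_t$ are disjoint from $W$, and no strategy lies in more than two of them.

LEMMA 3: *Robustly there are numbers $\tilde p_t$ with sum one such that $w_t$ wins only if*

$$(3)\qquad \sigma(w_t)+\sigma\big(S\setminus(W\cup E_t)\big)\ge\tilde p_t .$$

*It wins at some sample in $W$ with $k\sigma(w_t)\le k\tilde p_t+C$, where $C$ depends only on $N$.*

PROOF: Let $\tilde p$ be the unique mixture on $W$ at which all members tie. Before perturbation, consider the linear function

$$p_t\,\sigma(S)+\sum_{l\ne t}p_tp_l\big(\ell_{w_t}(\sigma)-\ell_{w_l}(\sigma)\big).$$

Its coefficient is $1$ on $w_t$, zero on the rest of $W$, negative on $E_t$, and less than $1$ elsewhere. After perturbation, the score differences still form a basis of the linear functions on $W$ that vanish at $\tilde p$. We may therefore replace the first $p_t$ by $\tilde p_t$ and adjust the positive multipliers slightly, so as to keep the coefficients on $W$. The strict inequalities persist, and (3) follows. On mixtures of $W$, the region where $w_t$ wins is a cone with apex $\tilde p$ and nonempty interior, which gives the last assertion. ∎

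CLOCKS: A *clock* with prime period $q>4T+10$ consists of two strategies $x,y$, both with scope $\{f,x,y\}$. Put $L=2q/5-1$ and $\xi=(\sigma(y)-2/q,\ \sigma(x)-2/q)$. On mixtures of $f,x,y$ the scores are

$$\ell_x=\frac{L\xi_1+\xi_2}{2L+1},\qquad \ell_y=\frac{q\xi_1+\xi_2}{2q+1}.$$

The difference $\ell_x-\ell_y$ has the sign of $2\xi_2-\xi_1$. Since $2(L+1)/q<1$, each of $x,y$ wins strictly against itself.

Let $(\tilde a_1,\tilde a_2)$ be the frequencies of $y$ and $x$ in the mixture at which $h,x,y$ tie. Suppose that $x$ and $y$ are enabled just by winning, and that all other strategies may appear freely in samples. Let $\chi_1$ be the least number of mistakes that enables $x$, and $\chi_2$ the least number that enables both.

LEMMA 4: *There is $\epsilon_0>0$ for which the following hold robustly. First, $k(\tilde a_1+\tilde a_2)\le\chi_1\le\chi_2\le k(\tilde a_1+\tilde a_2)+O(1)$. Second, suppose that $k\tilde a_1$ and $k\tilde a_2$ are within $\epsilon_0$ of $(1+2i)/q$ modulo one, where $|i|<T$. Then $\chi_2-\chi_1$ is $1$ if $i=0$, and is $0$ otherwise. The upper bound, and the values in the second statement, are attained with samples in $\{f,x,y\}$.*

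PROOF: Now measure $\xi$ in counts, from the point $k\tilde a$. On mixtures of $f,x,y$, and before perturbation, $x$ wins on the cone spanned by $(2,1)$ and $(-1,L)$. Similarly $y$ wins on the cone spanned by $(2,1)$ and $(1,-q)$. Thus, robustly, $\xi_2$ and $\xi_1+\xi_2$ are positive combinations of $\ell_x-\ell_h$ and $\ell_x-\ell_y$, while $\xi_1$ is a positive combination of $\ell_y-\ell_h$ and $\ell_y-\ell_x$.

It follows that $x$ wins only if $\xi_2\ge0$ and $\xi_1+\xi_2\ge0$, and $y$ only if $\xi_1\ge0$. If the sample contains any other strategy, these bounds hold with $2$ in place of $0$, because $M$ is large. Both cones have interior points, so the first statement follows. Moreover $\chi_2\ge\bar\chi:=\lceil k\tilde a_1\rceil+\lceil k\tilde a_2\rceil$.

In the second statement, $\xi$ ranges over a small translate of $(\psi,\psi)+\mathbb Z^2$. Here $\psi=1-1/q$ if $i=0$, and $1/q\le\psi\le1-3/q$ otherwise. The point $(\psi,\psi)$ is interior to the cone of $x$, and $(\psi,\psi-1)$ to that of $y$. So $\chi_2=\bar\chi$.

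A smaller stock must enable $x$ first, at a point $(\psi-j,\psi+j')$ with $j>j'\ge0$. At such points

$$L\xi_1+\xi_2\le1-(2q/5)(1-\psi),$$

with equality at $(\psi-1,\psi)$. The right side is negative if $i\ne0$, so then $\chi_1=\bar\chi$. It is positive if $i=0$, and then $\chi_1=\bar\chi-1$, because $k(\tilde a_1+\tilde a_2)>\bar\chi-2$. The part of the cone of $x$ with $\xi_1+\xi_2\le2$ is bounded. Hence only finitely many strict inequalities are involved, and they survive perturbation. ∎

At the winning samples exhibited for any one of these devices, the other non-home members of its district have negative scores. Indeed, a fixed positive fraction of the sample lies outside their scopes. So several devices can share a district.

## 5. THE GAME

Fix a multiple $N\ge10^4$ of $200$ for which Lemma 2 holds, and let $n=1+199N/200$. The game has two *sides*. Each consists of ordinary districts $S_0,\dots,S_n$, with homes $h_t$ and fillers $f_t$, and a pool $W=\{w_0,w_2,w_3,\dots,w_n\}$. There is no $w_1$. The two homes $h_0$ are the strategies $A$ and $B$, and $h_{n+1}$ denotes the home $h_n$ of the other side. For a small $\tau>0$, the pool has

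$$p_0=\tfrac1{200}-2(n-1)\tau,\quad E_0=S_0;\qquad p_t=\tfrac1N+2\tau,\quad E_t=S_{t-1}\cup S_t\quad(t\ge2).$$

The districts are furnished as follows.

- Every $S_t$ has keys with a common coin $c_t$. Here $c_0=w_0$, and $c_t$ is a member of $S_t$ for $t\ge1$.
- For $t\ge1$, $S_t$ has a test $\beta_t$ with coin $c_t$ and threshold $b_t=2\phi$.
- For $t\ne1$, $S_t$ has a test $\kappa_t$ with coin $w_t$ and threshold $\theta_t=p_t-\tau$.
- For $t\ge2$, $S_t$ has a rebate.
- $S_1$ has clocks, chosen in Section 7, whose periods satisfy $\sum4/q\le1/1000$.
- $S_0$ has a *reset* strategy $o$.

Column's payoffs connect these devices. To *wire* $(s,s')\to x$ is to place $s$ and $s'$ in the set $I(x)$ of *inputs* of $x$. To *join* $s$ to $s'$ is to wire the pair to a new member of $S_t$, called a *relay*. Below, each occurrence of "key" denotes a new key of $S_t$.

1. Wire $(\text{key},\text{key})\to f_t$.
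2. For $t\ge2$ and each sign, wire $(\text{key},y_\pm)\to d_\pm$. Wire the same key together with $\kappa_t$ to $d_\pm$ as well.
3. For $t\ge1$, start from $\beta_t$ and successively join all the targets of the rebate, or the $x$ of every clock if $t=1$. Call the result $G_t$.
4. Put $G_0'=\kappa_0$. Obtain $G_1'$ from $G_1$ by successively joining the $y$ of every clock. For $t\ge2$, obtain $G'_t$ by joining $G_t$ to $\kappa_t$.
5. For $t\ge1$, wire $(G_t,\text{key})\to h_{t-1}$. Also wire $(G_1',\text{key})\to h_2$.
6. For $t\ne1$, wire $(G'_t,\text{key})\to w_l$ for each $l\ne t$, and wire $(w_t,\text{key})\to h_{t+1}$.

Each wired pair lies in just one input set, and neither of its members is an input of the other. Homes and resets are never inputs. The inputs of a home or pool member lie outside its district.

Let $D(x)$ be the district of $x$. The payoffs are

$$u(x,\sigma)=\sigma(D(x))+\lambda\,\ell_x(\sigma),$$

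$$v(x,\sigma)=\begin{cases}3\sigma(x)+2\sigma(I(x))+\sigma(D(x)\setminus\{x\})&\text{for homes and pool members,}\\[2pt] \big[\sigma(o)-\sigma(S\setminus(W\cup\{o\}))\big]/\rho&\text{for }x=o,\\[2pt] 3\sigma(x)+2\sigma(I(x))&\text{otherwise.}\end{cases}$$

The constants are chosen in the following order. First come $N$ and the clocks, which determine $S$. Next come $\eta$, $\rho$ and $\tau$, with

$$3n\tau<\rho/5,\qquad \zeta:=3n\tau+4|S|^2\rho\le 1/(20N).$$

Then $M$ is taken large, and $\lambda>0$ so small that $|\lambda\ell_x|\le1/100$ for all $x$.

Every strategy is a strict best reply to itself for both players. We now fix any game in a sufficiently small neighborhood of $(u,v)$, regard the change in $u$ as a change in the scores, and take $k$ large. A strategy that wins at a sample with at least $3/5$ of its mass in its own district is a best reply for Row.

LEMMA 5: (i) *If both members of a wired pair are enabled, Column enables its output.*

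*Suppose further that $F$ meets at most four districts, $|z|\le\delta k$, and $x\notin F$.*

(ii) *If Row enables $x$ at $\sigma$, then $x$ wins, $\sigma(D(x))\ge1/5$, and $D(x)$ meets $F$. Unless $x$ is a home or pool member, its scope meets $F\cap D(x)$.*

(iii) *If Column enables $x$, then one of the following holds:*

- *two inputs of $x$ are in $F$;*
- *$x$ is a home and $D(x)$ meets $F$;*
- *$x$ is a pool member, $D(x)$ meets $F$, and either $I(x)$ meets $F$ or $|z^R|>k/(20n)$;*
- *$x=o$, the pool on its side meets $F$, and $z^R(o)\ge\rho k/5$.*

PROOF: We use the unperturbed payoffs, since every comparison has room to spare.

(i) At the midpoint of the pair the output earns $2$, and every other strategy earns at most $3/2$.

(ii) Some district has frequency above $0.24$, so $\sigma(D(x))\ge0.22$. A strategy that scores as well as its home has all but $\delta$ of the sample in its scope, since $M$ is large. Both conclusions about $F$ follow from $\sigma(F)\ge1-\delta$.

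(iii) Some home or pool member earns more than $0.24$, so $x$ does too. If $x=o$, this gives the fourth alternative.

Let $x\ne o$ have at most one input $s$ in $F$, and suppose that it is not a home or pool member whose district meets $F$. Then $v(x,\sigma)\le2\sigma(s)+3\delta$, where the first term is absent if there is no such input. This is below $3\sigma(s)\le v(s,\sigma)$ if $\sigma(s)\ge0.04$, and below $0.24$ otherwise.

Finally let $x$ be a pool member with no input in $F$, and let $|z^R|\le k/(20n)$. Then $v(x,\sigma)\le\sigma(W)+1/(10n)$, so $\sigma(W)\ge1/5$. But the most frequent of the $n$ pool members earns at least $\sigma(W)+2/(5n)$. ∎

Under these hypotheses, therefore, keys, tests, targets and clock strategies are enabled only by winning. Relays, $f_t$ and $d_\pm$ are enabled only by two inputs. Coins in ordinary districts are never newly enabled.

## 6. RESISTANCES

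Write $r_t^\pm=r(h_t,h_{t\pm1})$. Let $O_N(1)$ denote a quantity bounded in terms of $N$ alone, and in particular independently of the clocks. Define

$$e_0=\tilde\theta_0,\qquad e_1=\tilde b_1+\sum_{\text{clocks}}(\tilde a_1+\tilde a_2),\qquad e_t=\tilde b_t+\tilde J_t+1/N\quad(t\ge2).$$

Call a stock *affordable at $h_t$* if $|z|\le(e_t+3n\tau)k$. Such a stock is smaller than $\delta k$.

LEMMA 6: (i) *If $|z|\le\delta k$ and $\mathrm{cl}(h_t,z)\not\subseteq S_t$, then $z^C(S_t\cup\{w_t\})\ge e_tk$, where $w_t$ is omitted if $t=1$.*

(ii) *If $z$ is affordable at $h_t$, then $\mathrm{cl}(h_t,z)\subseteq(S_t\setminus\{c_t\})\cup\{h_{t-1},h_{t+1}\}\cup W$. Here $W$ is omitted if $t=1$, and $h_{t-1}$ if $t=0$.*

(iii) *We have $r_0^+=k\tilde p_0+O_N(1)$, and for $t\ge2$*

$$r_t^-=ke_t+O_N(1),\qquad r_t^+=k(\tilde b_t+\tilde J_t+\tilde p_t)+O_N(1).$$

(iv) *We have $ke_1\le r_1^-\le r_1^+\le ke_1+O(1)$. If every clock of $S_1$ satisfies the condition in Lemma 4, then $r_1^+-r_1^-$ is the number of those with $i=0$.*

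(v) *We have $r(h_0,w_0)\ge r_0^+$, and $r(h_t,w)\ge r_t^-$ for $t\ge2$ and $w\in W$.*

PROOF: (i) By Lemma 5, the first strategy enabled outside $S_t$ has two enabled inputs in $S_t$. One of them is $G_t$ or $G'_t$. If $t=0$, apply (2) to $\kappa_0$. If $t\ge1$, then $\beta_t$ and everything joined to form $G_t$ have won. For $t=1$, add the bounds from (2) and Lemma 4, which concern disjoint sets of strategies.

Let $t\ge2$. If $\kappa_t$ has been enabled, then (2) and Lemma 2 give the bound $k(\tilde b_t+\tilde J_t+\tilde\theta_t)>ke_t$. If it has not, then $d_\pm$ was not enabled before $y_\pm$. Its occurrences in $\sigma^\pm$ were therefore mistakes, and the second inequality of Lemma 2 gives $ke_t$.

(ii) We argue by induction on the order of enabling. The displayed set meets at most four districts. Once $S_t$ has been left, (i) shows that all mistakes other than those it counts number at most $3n\tau k$.

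By Lemma 5(ii), Row could enable a strategy outside the set only if it were a key of $S_{t\pm1}$. The coin of such a key is not enabled and is not counted in (i), so there is too little of it. As for Column, no strategy outside the set has two inputs in it, and there are too few mistakes to enable a reset.

(iii) For the upper bounds, $\lceil k\tilde b_t\rceil$ mistakes $c_t$ enable all the keys, then $f_t$, then $\beta_t$. Add the coins and the mistakes $d_\pm$ from Lemma 2(ii). These enable $y_\pm$, hence $d_\pm$, hence the other targets, $G_t$ and $h_{t-1}$.

Alternatively, replace the mistakes $d_\pm$ by $k\tilde p_t+O_N(1)$ mistakes $w_t$. These enable $\kappa_t$, hence $d_\pm$, the targets, $G'_t$, and every $w_l$ with $l\ne t$. Lemma 3 now enables $w_t$, and $h_{t+1}$ follows. For $t=0$ the mistakes $w_0$ alone do all this. All these stocks are affordable.

The lower bound on $r_t^-$ is (i). Suppose next that an affordable stock enables $h_{t+1}$, where $t\ne1$. By (ii) it must first enable $w_t$, which has no input in the closure. Row has at most $3n\tau k$ mistakes, so by Lemma 5(iii) it is Row who enables $w_t$. At that moment $F\subseteq W\cup E_t$. By (3) there are at least $k\tilde p_t$ mistakes outside $S_t$. For $t\ge2$, the test $\beta_t$ and the rebate account for another $k(\tilde b_t+\tilde J_t)$ inside $S_t$.

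(iv) A stock that enables $\beta_1$ contains at least $1.8\phi k$ mistakes $c_1$, which enable every key. So an affordable stock that enables $h_2$ also enables $h_0$. To enable $h_0$ it is necessary and sufficient to enable $\beta_1$ and every clock's $x$. For $h_2$ one needs every $y$ as well. The test costs exactly $\lceil k\tilde b_1\rceil$, and the costs of the separate devices add. Now use Lemma 4.

(v) Only affordable stocks need be considered. The first pool member to be enabled requires $G'_t$, hence $\kappa_t$. For $t\ge2$ the cost is at least $k(\tilde b_t+\tilde J_t+\tilde\theta_t)>r_t^-$. For $t=0$ there are at least $0.9\theta_0k$ mistakes $w_0$. These enable every key, so $h_1$ is enabled as soon as $w_0$ is. ∎

The strategies other than homes are conventions too, and we must check that they offer no shortcuts. Let $h(s)$ be the home of the district of $s$, or the home $h_0$ of its side if $s$ is a pool member.

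LEMMA 7: (i) *$r(s,h(s))\le4\rho k$.*

(ii) *Let $|z|\le\delta k$. If $\mathrm{cl}(h_t,z)\ne\{h_t\}$, or if $\mathrm{cl}(s,z)\not\subseteq S_t$ for some $s\in S_t\setminus\{c_t\}$, then $z^C(c_t)\ge0.9\phi k$.*

(iii) *Let $|z|\le\zeta k$. The only home that $\mathrm{cl}(w_l,z)$ can contain is $h_0$, together with $h_1$ if $l=0$.*

PROOF: (i) In an ordinary district, add to $s$ a fraction $\rho$ of plays of a home from another district. Every score but that of $h(s)$ becomes negative. From a pool member $w$, $\lceil3\rho k\rceil$ mistakes $o$ make $o$ Column's best reply. Row's reply to $0.9\,o+0.1\,w$ is then $h_0$.

(ii) From $\{h_t\}$ only a key can be enabled first, which proves the first case. In the second, suppose there is less of the coin. Until $S_t$ is left, no key can be newly enabled, and neither can $\beta_t$ (or $\kappa_0$, if $t=0$). Leaving requires a key, so $s$ is one. But then neither $G_t$ nor $G'_t$ can be enabled.

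(iii) The set $W\cup S_0\cup\{h_1\}$ is closed, by the argument for Lemma 6(ii). For $l\ne0$ the set $\{w_l,o,h_0\}$ is also closed. Here the only case not excluded by Lemma 5 and the shortage of $c_0$ is that Row enables another pool member. That would require $\sigma(w_l)\ge0.19$. Then $w_l$ scores more than $30$, while the other members score less than $1$. ∎

## 7. STOCHASTIC POTENTIAL

The homes form a line from $A$ to $B$. Define $V$ on homes by

$$V(h_t)=-r_t^+-\sum_{i=t+1}^n(r_i^+-r_i^-).$$

For adjacent homes we then have $V(h)+r(h,h')=V(h')+r(h',h)$. Call this number the *height* of their edge. The middle edge has height zero, and by Lemma 6 the heights weakly increase toward it. The same lemma gives

$$(4)\qquad -V(h_t)\le(e_t+3n\tau)k,\qquad V(h_t)\ge V(h_0)+k/500\quad(t\ge1),$$

where the first inequality holds for $t=0$ as well. Let $H(h,h')$ be the greatest height on the line between distinct homes $h$ and $h'$.

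LEMMA 8: *The difference $\gamma-V$ is constant on homes. At every other convention, $\gamma$ exceeds its minimum by at least $\phi k/2$.*

PROOF: *Step 1: reducing the resistances.* Let $Y$ be the least resistance of a forest that leads every non-home to some home. By Lemma 7(i), $Y\le4|S|\rho k$. We apply the duality theorem for arborescences (Edmonds (1967), Fulkerson (1974)), with the homes merged into one root. It provides nonnegative weights on sets of non-homes, with total $Y$, such that the sets left by any edge $(x,y)$ have total weight at most $r(x,y)$.

Subtract that weight from each $r(x,y)$, and then lower the value on each edge $(s,h(s))$ to zero. Call the result $\hat r$. It is nonnegative, it equals $r$ on edges out of homes, and $r-\hat r\le4|S|\rho k$. Every tree $\mathcal T$ has $r(\mathcal T)\ge\hat r(\mathcal T)$. A tree rooted at a home leaves every set of non-homes, so it has $r(\mathcal T)\ge\hat r(\mathcal T)+Y$.

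*Step 2: paths between homes.* We claim that every path $P$ from a home $h=h_t$ to another home $h'$, with only non-homes in between, satisfies

$$(5)\qquad V(h)+\hat r(P)\ge H(h,h').$$

We may assume that $P$ is simple and that $\hat r(P)<-V(h)$. Let $(h,s)$ be its first edge, and $z$ a least stock for that edge. Let $z'$ be the sum of least stocks for the other edges, so that $h'\in\mathrm{cl}(s,z')$. By (4), $z$ is affordable and $|z|+|z'|\le(e_t+\zeta)k$. Lemma 6(ii) leaves three cases.

If $s$ is an adjacent home, (5) holds with equality.

If $s\in S_t\setminus\{c_t\}$, then both stocks contain $0.9\phi k$ mistakes $c_t$, by Lemma 7(ii). Hence $|z\vee z'|<e_tk$. By (1), this contradicts Lemma 6(i).

If $s\in W$, then $t\ne1$ and $|z|\ge e_tk$, so $|z'|\le\zeta k$ and Lemma 7(iii) applies. For $t\ge2$ it gives $H(h,h')=V(h)+r_t^-$. For $t=0$ it gives $s=w_0$ and $h'=h_1$. In either event (5) follows from Lemma 6(v).

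*Step 3: trees.* For a non-home $s$, let $V(s)$ be the least value of $V(h)+\hat r(P)$ over all homes $h$ and all paths $P$ from $h$ to $s$ through non-homes. Attach $s$ to the line at $h(s)$ by an edge of height $V(s)$. This gives a spanning tree $\mathcal C$.

For distinct $x$ and $y$, the number $V(x)+\hat r(x,y)$ is at least every height on the path from $x$ to $y$ in $\mathcal C$. For the attached edges this follows from the definition of $V$. For the edges of the line, take the home $h$ and the path that define $V(x)$, with $h=x$ if $x$ is a home. Extend the path to $h(x)$, or through $y$ to $h(y)$, and apply (5). Every edge between $h(x)$ and $h(y)$ lies between $h$ and one of them, so the assertion follows.

By the cycle criterion for minimum spanning trees, the sum of $V(x)+\hat r(x,y)$ over any spanning tree is therefore at least the total height of $\mathcal C$. For a tree rooted at $s$ this reads

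$$\hat r(\mathcal T)\ge Z+V(s),$$

where $Z$ is the total height of the line less the sum of $V$ over the homes.

If $s$ is a home, we obtain $\gamma(s)\ge Y+Z+V(s)$. Equality is attained by the least forest together with the line directed toward $s$. If $s$ is not a home, Lemma 7(ii) gives $\gamma(s)\ge Z+\min_hV(h)+0.9\phi k$. Since $Y\le\zeta k$, the lemma follows. ∎

PROOF OF THEOREM 2: By Lemma 8 and (4), the potential of every convention other than $A$ and $B$ exceeds the minimum by more than $R$ when $k$ is large. Between $A$ and $B$ the comparison is decided by the depths $-V(h_0)$. Since $\sum\tilde p_t=1$, Lemma 6(iii) gives on each side

$$-V(h_0)=k\Big(\sum_t\tilde p_t-\frac{n-1}N\Big)+(r_1^+-r_1^-)+O_N(1)=\frac k{200}+(r_1^+-r_1^-)+O_N(1).$$

Let the integer $C_0$ bound the error term. It depends only on $N$, so we may choose the clocks in terms of it.

Take distinct large primes $q_1,\dots,q_T$. For each $j$, place $R+2C_0$ clocks of period $q_j$ on the side of $\omega_j$. By the Chinese remainder theorem there is $k_0$ with $2(k_0+j)\equiv1\pmod{q_j}$ for all $j$. Then

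$$(k_0+i)\frac2{q_j}\equiv\frac{1+2(i-j)}{q_j}\pmod1 .$$

Shrink the neighborhood of games so that $(k_0+T)|\tilde a-2/q_j|<\epsilon_0/2$ for both parameters $\tilde a$ of every clock of period $q_j$.

Fix a game in this neighborhood. Consider the positive integers $Q$ for which all the finitely many numbers $Q\tilde a$ are within $\epsilon_0/2$ of integers. They form an infinite set with bounded gaps, because a rotation of a torus is uniformly recurrent. Put $K=Q+k_0$ for each large $Q$ in this set.

At $k=K+i$, Lemma 6(iv) shows that $r_1^+-r_1^-$ equals $R+2C_0$ on the side of $\omega_i$, and zero on the other. So $\omega_i$ is deeper by at least $R$. ∎

## 8. CONCLUSION

The independence that Young found in $2\times2$ games extends only in part to larger two-person coordination games. Memory ceases to matter beyond a fixed multiple of the sample size, and the potential per observation converges. But the limit can have two minimizers throughout an open set of games, and the choice between them can change forever as the sample grows. No genericity assumption on payoffs can therefore guarantee a generically stable equilibrium.

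Our games are very large and the neighborhoods very small. We do not know the least number of strategies for which the phenomenon occurs.

## APPENDIX

Here we prove Lemma 2. Put $\pi=10^{-4}$. The coins are divided into blocks $X,Y,U,Q_\pm$ and $P_{\pm,1},\dots,P_{\pm,N}$. Each coin $s$ has a real *label* $a_s$. The labels of $f,d_+,d_-$ are $a_f=0$, $a_+=1-\pi$ and $a_-=-\pi$. Let $b_\pm=1/(Na_\pm)$. There is one target for each of the $2N+8$ rows of Table I, and $y_\pm$ belongs to row $7\pm$.

TABLE I

| Row $j$ | Base | Other strategies | $\vartheta_j$ |
|---|---|---|---|
| $1$ | $d_-$ | $X$ | $-b_-$ |
| $2$ | $d_+$ | $X,\ Y$ | $b_+$ |
| $3$ | $d_+$ | $Y$ | $-b_+$ |
| $4$ | $f$ | $X,\ U$ | $-b_+$ |
| $5+$ | $f$ | $U,\ P_{+,1},\dots,P_{+,N}$ | $b_+$ |
| $5-$ | $f$ | $X,\ P_{-,1},\dots,P_{-,N}$ | $b_-$ |
| $6\pm,i$ | $f$ | $Q_\pm,\ P_{\pm,i}$ | $-b_\pm$ |
| $7\pm$ | $f$ | $Q_\pm,\ d_\pm$ | $Nb_\pm$ |

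Assign each row except the first to one of its blocks other than $X$. Block $X$ has three coins. Every other block has one coin more than the number of rows assigned to it.

In this Appendix $z$ is a real vector, with a coordinate $z_s$ for each coin and coordinates $z_\pm$ for $d_\pm$. It has $4N+16$ coordinates, twice the number of rows. Let $\sigma^j(z)$ give these frequencies to the "other strategies" of row $j$, and the remainder to its base. Let $g_j(z)$ be the mean label under $\sigma^j(z)$.

*The identity.* For **any** labels with $a_f,a_+,a_-$ distinct,

$$(6)\qquad g_j(z)=0\ \text{ for all } j\quad\Longrightarrow\quad z_++z_-=1/N .$$

To see this, let $x=\sum_Xz_s$, and for a block $B$ write $\langle B\rangle=\sum_B(a_s-a_f)z_s$. Rows 2 and 3 give $\sum_Xa_sz_s=a_+x$. Row 1 then gives $a_+x+a_-(1-x)=0$. Rows 6 and 7 give $\langle P_{\pm,i}\rangle=(a_\pm-a_f)z_\pm$. Rows 4 and 5 now yield

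$$N(a_+-a_f)z_+=\langle X\rangle=(a_+-a_f)x,$$

$$N(a_--a_f)z_-=-a_f-\langle X\rangle=(a_--a_f)(1-x),$$

and (6) follows.

*The labels.* Let $z^*$ spread mass $\pi$ evenly over each of $X,Y,U,Q_\pm$, and mass $\pi/N$ over each $P_{\pm,i}$. The coins then have total mass $7\pi=J$. Put $z^*_+=\pi/N$ and $z^*_-=(1-\pi)/N$. Choose the labels in each block to be distinct and within $1/N$ of their mean, the means being

$$X:\ a_+,\qquad Y:\ -a_+^2/\pi,\qquad U:\ -a_+,\qquad P_{\pm,i}:\ \pm a_+,\qquad Q_\pm:\ \mp a_+/N .$$

Then $g_j(z^*)=0$ for every $j$. Comparing coefficients shows that, for all $z$,

$$(7)\qquad \sum_j\vartheta_jg_j(z)=z_++z_--1/N .$$

Let $a(j)$ be the label of the base of row $j$. For every coin $s$, the sum of $|\vartheta_j(a_s-a(j))|$ over the rows containing $s$ is $O(1/N)$. For coins of $Q_\pm$ this is because their labels are $O(1/N)$ and $\sum|\vartheta_j|$ is bounded. Any other coin has a bounded label and lies in at most four rows, each with $\vartheta_j=O(1/N)$. So for large $N$ we can choose numbers $\mu_{js}$, for the coins $s$ of row $j$, with

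$$(8)\qquad \mu_{js}>|\vartheta_j(a_s-a(j))|,\qquad \sum_j\mu_{js}=1 .$$

Put $m_j(z)=\sum_s\mu_{js}(z_s-z^*_s)$.

*Independence.* We can arrange that the functions $g_j,m_j$ have independent linear parts. Their determinant is a polynomial on the affine space $\sum_j\mu_{js}=1$, in which (8) defines a nonempty open set. It suffices to find one point of that space at which the determinant is nonzero.

Set the linear parts of the $g_j$ equal to zero. The elimination used for (6) gives $z_\pm=0$, two independent conditions on $X$, and one condition on every other block. So the solution space has dimension one on $X$. On any other block, its dimension is the number of rows assigned to the block. When this number is positive, the sum of the coordinates does not vanish on that space, because the labels are distinct. We may therefore let the assigned rows form a basis of its dual with the required sum, and give the other rows zero weight on the block. On $X$, let the weights of row 1 be nonzero on the solution space. If the linear parts of the $m_j$ also vanish, row 1 forces $z=0$ on $X$, and the assigned rows then force $z=0$ elsewhere.

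*The scores.* Fix $\Lambda>\max|\vartheta_j|$. The rival scores $2\Lambda a_s$ against each coin and against $f,d_+,d_-$, and zero against the targets. Its scope consists of these strategies and itself. Outside its scope it scores $-M$, rather than $-M^2$.

The scope of $y_j$ is row $j$ together with $y_j$ itself. At $\sigma^j(z)$ it scores $m_j+\Lambda g_j$. Its advantages over the home and the rival are thus $m_j+\Lambda g_j$ and $m_j-\Lambda g_j$.

These $4N+16$ advantages form a system of affine coordinates, and continue to do so after perturbation. Let $\tilde z$ be their common zero, and define $\tilde J=\sum_{\text{coins}}\tilde z_s$. At $\tilde z$ the rival ties with the home in every row. Applying (6), with their perturbed score differences as labels, we obtain

$$\tilde z_++\tilde z_-=1/N .$$

*Proof of* (i). Let $e\in\{0,1\}$. Before perturbation, $m_j+e\vartheta_jg_j$ is a strictly positive combination of the two advantages of $y_j$. By (7) and (8), these functions sum to $\sum_sz_s+e(z_++z_-)-(J+e/N)$. By continuity of coordinates, after perturbation we have

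$$(9)\qquad \sum_j\Psi_j(\sigma^j(z))=\sum_{\text{coins}}z_s+e(z_++z_-)-(\tilde J+e/N)\quad\text{for all }z,$$

where $\Psi_j$ is a nearby positive combination of the same two score differences.

Regard $\Psi_j$ as a function of arbitrary frequency vectors, and write $\Psi_j(\sigma)=\sum_sc_{js}\sigma(s)-\nu_j$, with $c_{js}=0$ at the base of row $j$. By (8), $c_{js}>0$ for the coins of row $j$. By (9), these coefficients sum to one for each coin, the coefficient of $d_\pm$ in row $7\pm$ is $e$, and $\sum\nu_j=\tilde J+e/N$. Each $\nu_j$ is positive, since $\Psi_j(\sigma^j(\tilde z))=0$. The coefficient of $y_j$ is close to $\eta+\nu_j<1$. Outside the scope of $y_j$ the coefficients are negative, since $M$ is large.

If $y_j$ wins at $\sigma^j$, then $\Psi_j(\sigma^j)\ge0$. Adding these inequalities gives

$$\Xi+e\big(\sigma^+(d_+)+\sigma^-(d_-)\big)\ge\tilde J+e/N,$$

as required.

*Proof of* (ii). Among mixtures of row $j$, the two advantages of $y_j$ are positive on an open cone whose apex $\sigma^j(\tilde z)$ is an interior mixture. This cone contains a sample within $O_N(1)/k$ of its apex, uniformly over small perturbations. No other target interferes there. A fixed fraction of the sample lies outside that target's scope, except for $y_2$ at the sample of row 3. In that case $y_2$ scores negatively because $X$ is absent. These samples have the stated properties. ∎
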